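# A Two-Thirds Power Law for Shielding a Car Among Small, Separated Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine, up to constant factors, how closely obstacles can be spaced before provably safe steering becomes impossible. The vehicle is a Kinematic Bicycle Model (KBM) that never stops and has minimum turning radius $\rho$. The obstacles are static disks of radius $r$ whose centers are at least $d$ apart. The radius $r$ is at least the rear-axle offset and small compared with $\rho$. The critical spacing is of order $r^{2/3}\rho^{1/3}$. Above it, an explicit local sample-and-hold shield makes any controller safe from most initial poses, and changes each command only slightly. Below it, some obstacle field has no safe pose at all. We also show that intersecting copies of one continuous-time barrier function, one per obstacle, cannot reach this limit. Whatever the barrier, that method needs spacing of order $\sqrt{r\rho}$, up to a logarithm. Finally, for a point mass with acceleration at most $A$ among such obstacles in $\mathbb R^n$, with $d/r$ large, the worst-case speed limit is of order $\sqrt{Ad}\,(d/r)^{n-1}$, up to a logarithm when $n\ge3$.

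## I. Introduction

A controller shield replaces those commands of an untrusted controller that would endanger the plant. Shields are commonly derived from Control Barrier Functions (CBFs). Several obstacles are then handled by giving each its own CBF and intersecting the resulting sets of safe controls.

ShieldNN, due to Ferlez, Elnaggar, Shoukry and Fleming [1], is a clean instance. For the KBM and one disk, it computes an interval of safe steering angles with a ReLU network. Its multi-obstacle extension, MOSA, intersects these intervals and loses its guarantee when the intersection is empty. In the experiments of [1], collisions persist even after the controller is retrained to avoid this event. Such a failure could be caused by the choice of barrier, by the use of intersection, or by the obstacle field itself.

In this paper we separate these three causes. We consider static disks of radius $r$, with centers at least $d$ apart, and a vehicle that never stops and whose turning radius $\rho$ is much larger than $r$. This is the regime of fast vehicles, since $\rho$ grows quadratically with speed when lateral acceleration is bounded. The results are scaling laws, and their constants are not optimized.

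**An optimal shield** (Section IV). We certify a pose when only a small fraction of a fan of arcs leaving it is blocked. Double counting shows that most of these arcs end in certified poses, provided $d\gtrsim r^{2/3}\rho^{1/3}$. The barrier is an explicit ReLU network, and the number of obstacles may be infinite.

**A matching trap** (Section V). For $d\lesssim r^{2/3}\rho^{1/3}$, a smoothly warped lattice forces every trajectory to collide, even with full knowledge of the obstacles. At the critical spacing its disks cover a vanishing fraction of the plane as $r/\rho\to0$.

**The limit of per-obstacle barriers** (Section VI). Suppose a steering barrier's safe sets have a controlled invariant intersection for any two obstacles at least $\sqrt{r\rho}/50$ apart. Then the barrier must exclude obstacles from a tube of length comparable to $\rho$. This makes it vacuous in some fields in which our shield certifies most poses.

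Section VII extends the first two results to a point mass that can also brake, in any dimension.

**Related Work.** Conditions for the compatibility of several CBFs, and methods for composing them, appear in [2], [3], [4]. Squires et al. [5] obtain compatibility by building all barriers from a shared evasive maneuver, such as a constant turn. Theorem 2 shows that, in our setting, no per-obstacle barrier improves on the order of spacing at which that construction certifies most poses.

The closest results on fundamental limits concern random obstacles. Karaman and Frazzoli [6] proved a phase transition in speed for ergodic forests, with explicit bounds for a single integrator in a Poisson forest. Later work treats nonlinear dynamics [7] and flocks [8] in Poisson forests. Our guarantee holds for every separated configuration and needs only local sensing. We know of no earlier matching bounds in this setting.

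Several ingredients are borrowed. Fans of arcs are standard in local planning [9], and our averaging is in the spirit of Erdős and Selfridge [10]. That a curve grazing a lattice row passes close to a lattice point is the idea behind the Bambah–Chowla bound [11]. Random constructions of sets that approach every long *straight* segment are familiar from the theory of dense forests [12], [13].

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $e(\theta)=(\cos\theta,\sin\theta)$, $e_1=e(0)$ and $(x,y)^\perp=(-y,x)$. A *$d$-forest* is a set $O\subset\mathbb R^n$ whose points, the *obstacles*, are pairwise at least $d$ apart. Forests are planar unless stated otherwise. A planar $d$-forest has upper density at most $4/(\pi d^2)$.

A *pose* $g=(p,\theta)$ is identified with a rigid motion, so $g^{-1}o$ is the position of $o$ in the body frame. The *coverage* of a set of poses is the lower limit, as $R\to\infty$, of the fraction of $[-R,R]^2\times S^1$ that it occupies. Positive constants $c,C$ depend only on the dimension and may change between occurrences.

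### B. Two Standard Tools

The first tool is Matérn's hard-core process [14], and the second is deadbeat control. Appendix B proves both in the form stated here.

**Lemma 1.** *Let $0<\delta\le1/6$. Let $\mu$ be a non-atomic measure on $\mathbb R^n/\mathbb Z^n$ that gives mass at most $m_0$ to each ball of radius $\delta$. There is a random $\delta$-separated subset $Y$ of this torus such that, for every Borel set $E$,*
$$\Pr(Y\cap E=\emptyset)\le e^{-c\mu(E)},\qquad c=c(n,m_0)>0 .$$

We identify $Y$ with its periodic lift, which is a $\delta$-forest.

**Lemma 2.** *Let $y$ be a real function with Lipschitz derivative and $y(0)=y'(0)=0$. Put*
$$u_j=-\frac{y(jL)}{L^2}-\frac{3y'(jL)}{2L}.\tag{1}$$
*For as long as $|y''-u_j|\le1/4$ on each step $[jL,(j+1)L]$, we have $|u_j|\le1$, $|y'(jL)|\le L/2$, $|y|<2L^2$ and $|y'|<2L$.*

## III. Problem Formulation

The KBM has a reference point $q$ and a heading $\theta$, with
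$$\dot q=v\,e(\theta+\beta),\qquad\dot\theta=\frac{v}{\ell}\sin\beta,\qquad|\beta|\le\beta_{\max}<\frac\pi2 .$$
Here $\ell$ is the distance from $q$ to the rear axle. As in [1], only the steering is filtered. We assume that $v$ stays between two positive constants. Parametrized by its arclength $s$, the rear axle $p=q-\ell e(\theta)$ satisfies
$$p'=e(\theta),\qquad\theta'=\kappa,\qquad|\kappa|\le1/\rho,$$
where $\kappa=\tan\beta/\ell$ and $\rho=\ell/\tan\beta_{\max}$. We use $\kappa$ as the input and $(p,\theta)$ as the pose. A *collision* occurs when $|q-o|\le r$ for some $o\in O$.

**For the KBM we assume $\ell\le r\le\rho$ throughout.** In proofs we choose units with $\rho=1$. Taylor's theorem then gives
$$|q(s)-p(s+\ell)|\le\ell^2/2\le r/2.\tag{2}$$
So there is no collision if $p$ always stays farther than $3r/2$ from $O$. There is a collision at $s$ if $p(s+\ell)$ is within $r/2$ of $O$.

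A *shield with step $L$* assigns a set of *certified* poses to each forest. At $s=0,L,2L,\dots$ it receives a curvature command and chooses a curvature, which is held for the next step.

**Problem 1.** For which $d$ can a shield certify a nonempty set of poses in every $d$-forest, and prevent all collisions from those poses?

**Theorem 1.**

*(a) For each $\varepsilon\in(0,1]$ there is $r_\varepsilon>0$ with the following property. Let $r\le r_\varepsilon\rho$ and*
$$d\ge64\,\varepsilon^{-4/3}r^{2/3}\rho^{1/3},\qquad L=160\,\varepsilon^{-2}\max\{r\rho/d,\ \sqrt{r\rho}\}.$$
*Then there is a shield with step $L$ and sensing range $3L$ such that, in every $d$-forest:*

- *from a certified pose, no sequence of commands leads to a collision;*
- *each command is changed by at most $\varepsilon/\rho$;*
- *the certified set has coverage at least $1-\varepsilon$, and contains every pose with no obstacle within $2L$.*

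*(b) There is an absolute constant $c>0$ such that, if $d\le c\,r^{2/3}\rho^{1/3}$, then in some $d$-forest every trajectory from every pose collides by $s=\rho/2$.*

*(c) If $d\ge r$, some $d$-forest has a pose from which every trajectory collides, although no obstacle is closer than $\max\{r\rho/(30d),\sqrt{r\rho}\}$.*

Parts (a) and (b) solve Problem 1 up to a constant factor when $r/\rho$ is small. Part (c) shows that the sensing range in (a) is optimal, up to a factor depending on $\varepsilon$, among shields that certify a pose when they sense no obstacle.

We next formalize the approach of MOSA. A *per-obstacle barrier* is an open set $F\subset\mathbb R^2$ of forbidden obstacle positions in the body frame. It must contain the open disk of radius $r$ about $(\ell,0)$. For a continuous CBF $h$ of the relative position, such as that of [1], $F=\{h<0\}$. The intersection of the individual safe sets is
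$$S_F(O)=\{g:\ g^{-1}o\notin F\text{ for all }o\in O\}.$$
Call $F$ *$d$-compatible* if, for every $d$-forest $O$ with at most two points and every $g\in S_F(O)$, some measurable input keeps the pose in $S_F(O)$ for a positive time. Any filter that makes these intersections forward invariant needs this property.

**Problem 2.** For which $d$ can a $d$-compatible barrier certify most poses, or even one pose, in every $d$-forest?

**Theorem 2.** *Let $r\le10^{-4}\rho$ and $d\le\sqrt{r\rho}/50$, and let $F$ be $d$-compatible.*

*(a) For some $d$-forest $O$, the coverage of $S_F(O)$ is at most $\exp(-c\,r\rho/d^2)$.*

*(b) If $d^2\le c\,r\rho/\log(\rho/r)$, then $S_F(O)$ is empty for some $d$-forest $O$.*

*Conversely, there is a barrier that, for every $d$, is $d$-compatible and has coverage at least $1-Cr\rho/d^2$ in every $d$-forest.*

## IV. A Counting Barrier for the KBM: the Basis of the Shield

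Take $d$ and $L$ as in Theorem 1(a), and put $\Lambda=160/\varepsilon^2$. For small enough $r_\varepsilon$,
$$L\le\tfrac18,\qquad L^2\le\tfrac d9,\qquad\frac r{L^2}\le\Lambda^{-2},\qquad\frac r{Ld}\le\Lambda^{-1}.\tag{3}$$
The first inequality holds because $L\le\Lambda r^{1/3}$. The second follows from $d^3\ge9\Lambda^2r^2$ together with $d\ge r^{2/3}\ge9\Lambda^2r$. The last two follow from the definition of $L$.

Define
$$M=\Big\lfloor\frac{L^2}{5r}\Big\rfloor,\qquad N=1+\frac{6L}{5d},\qquad B=\sqrt{MN}.$$
Since $M\ge L^2/(5.2\,r)$, (3) gives $N/M\le5.2\Lambda^{-2}+6.24\Lambda^{-1}\le\varepsilon^2/25$. Hence
$$B/M=N/B\le\varepsilon/5.\tag{4}$$

### A. The Barrier

Let $K=\{-1+(2i-1)/M:1\le i\le M\}$. For $k\in K$, let $\Gamma_k$ be the arc of curvature $k$ and length $L$ from the identity pose, and let $T_k$ be its final pose. Choose continuous functions $\chi_k:\mathbb R^2\to[0,1]$ that equal $1$ within distance $3r/2$ of $\Gamma_k$ and vanish at distance $2r$ or more. Set
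$$b(g)=\sum_{o\in O}\sum_{k\in K}\chi_k(g^{-1}o),\qquad h(g)=B-b(g).$$
We certify $g$ when $h(g)\ge0$.

**Remark 1.** The $\chi_k$ can be ReLU networks of size $O(L/r)$. Take an octagonal norm with $|z|\le\|z\|_*\le1.1|z|$ and a finite $r/10$-dense subset of $\Gamma_k$. Let $\Delta_k(z)$ be the $\|\cdot\|_*$-distance from $z$ to that subset, and clip $10-5\Delta_k(z)/r$ to $[0,1]$. This uses only affine maps, maxima and minima. Thus $h$ is a ReLU network of the relative obstacle positions.

**Definition 1.** A curvature $k\in K$ is *admissible* at $g$ if $\sum_o\chi_k(g^{-1}o)<1$ and $h(gT_k)\ge0$.

An admissible arc stays farther than $3r/2$ from $O$ and ends in a certified pose.

### B. Verifying the Existence of Safe Controls

**Lemma 3.** *For every $d$-forest and every pose $g$, $\ \sum_{k\in K}b(gT_k)\le MN$.*

*Proof.* We may take $g$ to be the identity. The sum equals
$$\sum_o\sum_{k'}\sum_k\chi_{k'}(T_k^{-1}o).$$
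A term is nonzero only if $o$ is at distance less than $2r$ from the second-step arc $T_k\Gamma_{k'}$. It suffices to prove two claims.

*For fixed $o$ and $k'$, at most one $k$ contributes.* For $k\in[-1,1]$ and $s\in[L,2L]$, the point of the second-step arc is
$$P(k,s)=\int_0^se(\theta(k,t))\,dt,\qquad\theta(k,t)=k\min(t,L)+k'\max(t-L,0).$$
Here $|\theta|\le2L$, and
$$\partial_sP=e(\theta(k,s)),\qquad\partial_kP=\int_0^s\min(t,L)\,e(\theta(k,t))^\perp dt.$$
Integrating along a segment in the $(k,s)$ rectangle gives
$$P(k_1,s_1)-P(k_2,s_2)=(s_1-s_2)U+(k_1-k_2)W,$$
where $U$ and $W$ are averages of $\partial_sP$ and $\partial_kP$. The vector $U$ is a multiple of $e(\phi)$ for some $|\phi|\le2L$. Take the inner product with $e(\phi)^\perp$. For distinct $k_1,k_2\in K$ this yields
$$|P(k_1,s_1)-P(k_2,s_2)|\ge\frac2M\cdot\frac{L^2}2\cos4L\ge5r\cos\tfrac12>4r,$$
which proves the claim.

*At most $N$ obstacles contribute.* They all lie in the rectangle
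$$[\sin L-2r,\ 2L+2r]\times[-2L^2-2r,\ 2L^2+2r].$$
By (3), its length is at most $1.01L$ and its height is at most $d/2$. The abscissas of obstacles in it therefore differ by at least $\sqrt3d/2$. So there are at most $1+6L/(5d)$ of them. ∎

**Proposition 1.** *At a certified pose, at most $2B$ curvatures in $K$ are inadmissible.*

*Proof.* At most $b(g)\le B$ curvatures violate the first condition of Definition 1. By Lemma 3, at most $MN/B=B$ violate the second. ∎

### C. Synthesizing the Shield

The shield outputs the admissible curvature nearest to the command. It evaluates $2M$ network outputs and selects from a list of $M$ values.

*Proof of Theorem 1(a).* By (4), $2B<M$. So every certified pose has an admissible curvature, and the next pose is again certified. Safety follows by induction and (2).

If $m<M$ elements of $K$ are removed, every point of $[-1,1]$ is within $(2m+1)/M$ of a remaining element. The command therefore changes by at most $(4B+1)/M\le5B/M\le\varepsilon$.

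Definition 1 involves only obstacles within $2L+2r\le3L$. If there is no obstacle within $2L$, then $b(g)=0$ and $g$ is certified.

Finally, $\int\chi_k\le4rL+4\pi r^2\le5rL$. For each heading, the mean of $b$ over $[-R,R]^2$ is therefore at most
$$5MrL\cdot\frac4{\pi d^2}+o(1)\le\frac{4L^3}{\pi d^2}+o(1)\le N+o(1),$$
uniformly in the heading. By Markov's inequality and (4), the coverage is at least $1-N/B\ge1-\varepsilon$. ∎

**Remark 2.** The construction also gives a set that is controlled invariant in continuous time. Take all poses from which an arc with curvature in $K$ and length at most $L$ stays farther than $3r/2$ from $O$ and ends in a certified pose. This set is collision-free, contains the certified set, and is determined by the obstacles within $3L$. So the contrast with Theorem 2 persists when both are held to continuous-time invariance.

Because the corrections are small, the vehicle can also go where it is asked to.

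**Corollary 1.** *Take $\varepsilon=1/10$ in Theorem 1(a). Let $\gamma$ be an infinite $C^2$ path with curvature at most $1/(10\rho)$ in absolute value, whose initial pose is certified. A controller that ignores the obstacles makes the shielded vehicle follow $\gamma$ forever, with the rear axle's lateral error below $d/4$.*

*Proof.* Use Frenet coordinates: arclength $\sigma$ along $\gamma$, lateral error $y$ and heading error $\psi$. With $\kappa_\gamma$ the curvature of $\gamma$,
$$y'=\sin\psi,\qquad\sigma'=\frac{\cos\psi}{1-\kappa_\gamma y},\qquad y''=(\kappa-\kappa_\gamma\sigma')\cos\psi.$$
Issue the commands (1). While $|y|\le2L^2\le1/32$ and $|y'|\le2L\le1/4$, we have $\sigma'>0.9$ and $|y''-\kappa|<0.15$. Hence $|y''-u_j|\le1/4$. By Lemma 2 the commands lie in $[-1,1]$, and the two bounds are never attained. Finally, $2L^2<d/4$. ∎

### D. The Sensing Range

*Proof of Theorem 1(c).* Start from the identity pose. Since $|p(s)-(s,0)|\le s^2/2$, a single obstacle at $(\sqrt r,0)$ causes a collision by (2).

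It remains to treat the case $R:=r/(30d)>\sqrt r$, where also $R\le1/30$. Over $0\le x\le3R$, every path is a graph $y(x)$ with $|\sin\theta|\le x$. Hence $|dy/dx|\le2x$ and $|y|\le x^2$.

Place obstacles on the line $y=9R(x-2R)$ at the abscissas $R,R+d,R+2d,\dots$. Every path crosses this line at some $x_0\in[R,3R]$, and some obstacle has abscissa in $[x_0-d,x_0]$. The slopes of the path and the line differ by at most $15R$. So the path passes within $15Rd=r/2$ of that obstacle, at an arclength of at least $R\ge\ell$. Now apply (2). ∎

## V. A Forest with No Safe Pose

The idea is to warp space so that every nearly straight curve must graze a row of obstacles. A row with spacing $d$ is then met at an angle $O(\sqrt d)$, which leaves a clearance of $O(d^{3/2})$. We work in any dimension, for use in Section VII.

**Proposition 2.** *Let $n\ge2$. For all sufficiently small $d$ there is a $d$-forest $O\subset\mathbb R^n$ with the following property. Every $C^{1,1}$ curve $x:[0,1/2]\to\mathbb R^n$ with $|x'(0)|=1$ and $|x''|\le1$ passes within distance*
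$$Cd^{3/2}\quad(n=2),\qquad Cd\big(\sqrt d\,\log(1/d)\big)^{1/(n-1)}\quad(n\ge3)$$
*of $O$.*

Theorem 1(b) follows by applying this to $p(\ell+\cdot)$, choosing $c$ so small that the proposition applies and $Cd^{3/2}\le r/2$, and using (2). The rest of this section proves the proposition.

### A. The Warp

Define the constants
$$m=\frac1{2\sqrt n},\quad H_1=\frac{4\pi}m,\quad Q_1=H_1+1,\quad H_2=\frac{4\pi+2Q_1}m,\quad Q_2=H_2+1,\quad\lambda=\frac m{H_2+1}.$$
Define $\Psi:\mathbb R^n\to\mathbb R^n$ by
$$\Psi_i(z)=z_i+Q_1\sin z_{i+1}\quad(i<n),\qquad\Psi_n(z)=z_n+Q_2\sin\Psi_1(z).$$
It is inverted by solving for $z_n,z_{n-1},\dots,z_1$ in turn. Both $\Psi$ and $\Psi^{-1}$ have bounded first and second derivatives.

For a curve $x$ as in the proposition, put $z(t)=x(\lambda t)/\lambda$ and $f=\Psi\circ z$ on $[0,H_2+1]$. Then $|z''|\le\lambda$, so $|z'(t)-z'(0)|\le m$ and $1/2\le|z'|\le2$. Hence there is $G=G(n)\ge1$ such that $\Psi$ and $\Psi^{-1}$ are $G$-Lipschitz, $|f'|\ge1/G$ and $|f''|\le G$.

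**Lemma 4.** *For each $\delta\in(0,1)$ there are an index $i$ and a time $t_0\in[0,H_2]$ with $f_i(t_0)\in\delta\mathbb Z$ and $|f_i'(t_0)|\le\sqrt{2G\delta}$.*

*Proof.* We first find $i$ and $t_1<t_2<t_3\le H_2$ with
$$f_i(t_2)\ge\max\{f_i(t_1),f_i(t_3)\}+2.\tag{5}$$
Some coordinate has $|z_j'(0)|\ge2m$. Then $z_j'$ has constant sign and $|z_j'|\ge m$.

If $j\ge2$, then $z_j$ changes by at least $4\pi$ on $[0,H_1]$. So $\sin z_j$ takes the values $-1,1,-1$ at three successive times in that interval. Meanwhile $z_{j-1}$ varies by at most $2H_1=2Q_1-2$. This gives (5) with $i=j-1$.

If $j=1$, then $|f_1(H_2)-f_1(0)|\ge mH_2-2Q_1=4\pi$. So $\sin f_1$ takes the values $-1,1,-1$ in succession, while $z_n$ varies by at most $2H_2=2Q_2-2$. This gives (5) with $i=n$.

Let $t_*$ maximize $f_i$ on $[t_1,t_3]$. By (5) it is an interior point, so $f_i'(t_*)=0$. Let $a$ be the largest element of $\delta\mathbb Z$ with $a\le f_i(t_*)$. By (5), $a>f_i(t_1)$. Let $t_0$ be the last time in $[t_1,t_*]$ with $f_i(t_0)=a$, and put $\eta=f_i'(t_0)\ge0$.

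Since $f_i'(t_0+t)\ge\eta-Gt$, we have $t_0+\eta/G\le t_*$. Therefore
$$\delta>f_i(t_*)-a\ge f_i(t_0+\eta/G)-a\ge\frac{\eta^2}{2G}.\qquad∎$$

### B. Placing the Obstacles

Choose $\delta\in[Gd/\lambda,\,2Gd/\lambda]$ with $1/\delta$ an integer. For any $\delta$-forest $Y$, the set $O=\lambda\Psi^{-1}(Y)$ is a $d$-forest, and
$$\operatorname{dist}(x(\lambda t),O)\le\lambda G\operatorname{dist}(f(t),Y).$$
So it suffices to choose $Y$, independently of the curve, so that $f$ passes close to it.

Call the hyperplanes on which some coordinate lies in $\delta\mathbb Z$ *walls*. With $i$ and $t_0$ from Lemma 4, let $w$ be $f'(t_0)$ with its $i$th coordinate set to zero. For small $\delta$ we have $|w|\ge1/(2G)$. The ray $\xi(t)=f(t_0)+tw$ lies in a wall, and
$$|f(t_0+t)-\xi(t)|\le\sqrt{2G\delta}\,t+Gt^2/2\qquad(0\le t\le1).\tag{6}$$

*The case $n=2$.* Take $Y=\delta\mathbb Z^2$. The ray runs along a grid line and reaches a point of $Y$ at some $t\le2G\delta$. By (6), $f$ passes within $C\delta^{3/2}$ of that point.

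*The case $n\ge3$.* For a large constant $C_1$, put
$$\omega=\delta\big(C_1\sqrt\delta\,\log(1/\delta)\big)^{1/(n-1)},\qquad\tau=\omega/\sqrt\delta .$$
For small $\delta$ we have $\delta^2\le\omega\le\delta$ and $\tau\le\sqrt\delta$. Apply Lemma 1 with $\mu$ equal to $\delta^{1-n}$ times surface measure on the walls.

Fix an $\omega$-dense grid in each wall of the torus. A *test segment* joins two grid points of one wall and has length between $\tau/(4G)$ and $\tau/G$. There are at most $\delta^{-C_2}$ test segments, where $C_2$ depends only on $n$. The $\omega$-neighborhood of each has $\mu$-measure at least
$$c\,\tau\,\omega^{n-2}\delta^{1-n}=c\,C_1\log(1/\delta).$$
For large $C_1$, a union bound gives a realization $Y$ that meets all these neighborhoods.

Every segment of length $\tau/(2G)$ in a wall is within Hausdorff distance $\omega$ of a test segment. Hence $\xi([0,\tau])$ passes within $2\omega$ of $Y$. For $t\le\tau$, the right side of (6) is at most $C\omega$, because $\tau^2=\omega^2/\delta\le\omega$. This proves Proposition 2. ∎

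## VI. The Limit of Per-Obstacle Barriers

Theorem 2 rests on the following fact, which assumes no smoothness, convexity or symmetry of $F$.

**Proposition 3.** *Let $\rho=1$, $r\le10^{-4}$ and $D=\sqrt r/50$. Every $D$-compatible barrier $F$ contains the open $r/2$-neighborhood of a curve $z=(x,y):[0,1/50]\to\mathbb R^2$ with $x'\ge3/4$ and $|z|\le1/44$.*

*Proof.* We may assume $F\ne\mathbb R^2$. Note that $\ell\le r\le D/2$. In the body frame, an obstacle moves according to $w'=-(e_1+\kappa w^\perp)$.

**Step 1: Each boundary point allows an interval of inputs.** A *contact* is a pair $(w,\nu)$ with $w\notin F$ and $|\nu|=1$, such that $F$ contains the open disk of some radius $t>0$ about $w+t\nu$. (Thus $\nu$ is a proximal normal [15].) Define the closed interval
$$J(w,\nu)=\{\kappa\in[-1,1]:\ \nu\cdot(e_1+\kappa w^\perp)\ge0\}.$$
Suppose an input keeps an obstacle that starts at $w$ outside $F$. Let $\bar\kappa_s$ be the mean of the input on $[0,s]$. Then
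$$w(s)=w-s(e_1+\bar\kappa_sw^\perp)+O(s^2).$$
Since $w(s)$ avoids the disk, $\nu\cdot(w(s)-w)\le|w(s)-w|^2/(2t)=O(s^2)$. So every limit point of $\bar\kappa_s$ as $s\to0$ lies in $J(w,\nu)$.

By compatibility, each $J$ is therefore nonempty, and
$$|w-\tilde w|\ge D\ \Longrightarrow\ J(w,\nu)\cap J(\tilde w,\tilde\nu)\ne\emptyset.\tag{7}$$

**Step 2: All conflicts occur in one small disk.** We claim that there are an interval $J_0=[\kappa_0-a,\kappa_0+a]\subset[-1,1]$ and a point $z_*$ such that

(i) every $J(w,\nu)$ meets $J_0$;

(ii) $J(w,\nu)\supset J_0$ whenever $|w-z_*|\ge3D$.

Let $\kappa_+=\sup\min J$ and $\kappa_-=\inf\max J$, taken over all contacts. If $\kappa_+\le\kappa_-$, take $J_0=\{\kappa_+\}$ and any $z_*$.

Otherwise take $J_0=[\kappa_-,\kappa_+]$, for which (i) is immediate. Choose contacts at points $w_j^+$ whose intervals have minima above $\kappa_0$ and tending to $\kappa_+$. Choose contacts at points $w_j^-$ whose intervals have maxima below $\kappa_0$ and tending to $\kappa_-$. By (7), $|w_i^+-w_j^-|<D$ for all $i,j$. So all these points are within $2D$ of $z_*:=w_1^+$. If $|w-z_*|\ge3D$, then by (7) the interval $J(w,\nu)$ meets all of their intervals. This gives (ii).

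**Step 3: Depth along the central orbit.** Let $z=(x,y)$ solve
$$z'=e_1+\kappa_0z^\perp,\qquad z(0)=(\ell,0),\qquad0\le s\le1/50.$$
Then $|z|\le\ell+s\le1/44$, $x'\ge3/4$ and $|y'|\le x'/3$. Consequently $x\ge3s/4$, $|y|\le x/3$ and $|z|\le2x$.

Let $\varphi(s)$ be the distance from $z(s)$ to the complement of $F$. It is Lipschitz, and $\varphi(0)\ge r$.

Consider a point of differentiability with $\varphi>0$. Let $w$ be a nearest point of the complement, and put $\nu=(z-w)/|z-w|$. Then $(w,\nu)$ is a contact, and $\nu\cdot z^\perp=\nu\cdot w^\perp$. The function $|z(\cdot)-w|$ touches $\varphi$ from above, so
$$\varphi'=\nu\cdot(e_1+\kappa_0z^\perp)\ge(\kappa_0-\kappa)\,\nu\cdot z^\perp\quad\text{for all }\kappa\in J(w,\nu).$$
By (i),
$$\varphi'\ge-2ax.\tag{8}$$
If $|w-z_*|\ge3D$, then (ii) gives $\varphi'\ge a|\nu\cdot z^\perp|$, and we claim that
$$\varphi'\ge ax/2.\tag{9}$$
If $\nu_1\ge1/2$, this holds because $\varphi'\ge1/2-1/44$. Otherwise $\varphi'\ge0$ forces $-1/44\le\nu_1<1/2$. Then $|\nu_2|\ge\sqrt3/2$, and $|\nu\cdot z^\perp|=|\nu_2x-\nu_1y|\ge x/2$.

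**Step 4: The gain pays for the loss.** Let $x_*$ be the abscissa of $z_*$. The set $I=\{s:|x(s)-x_*|\le4D\}$ is an interval of length at most $11D$, possibly empty. Outside $I$, (9) holds almost everywhere that $0<\varphi<D$.

Suppose that $\varphi$ first equals $r/2$ at $s_2$.

Assume first that $\varphi\ge D$ at some earlier time. After the last such time, (8) and (9) show that $\varphi$ loses at most $2\cdot\frac1{44}\cdot11D=D/2$. So $\varphi(s_2)\ge D/2\ge r$, a contradiction.

Hence $\varphi<D$ on $[0,s_2]$. By (9), $I$ must meet this interval. Let $\alpha=\min I$. On $I$ we have $x\le\alpha+12D$. Integrating (9) on $[0,\alpha]$ and (8) on $I\cap[0,s_2]$ gives
$$\varphi(s_2)\ge r+a\Big(\tfrac3{16}\alpha^2-22D(\alpha+12D)\Big)\ge r-910D^2>r/2.$$
The middle inequality minimizes over $\alpha$ and uses $a\le1$. This is again a contradiction, so $\varphi>r/2$ throughout. ∎

*Proof of Theorem 2.* Since $d\le D$, the barrier is $D$-compatible. Let $E$ be the open $r/4$-neighborhood of the curve in Proposition 3. It has area at least $cr$ and diameter below $1/2$. Apply Lemma 1 with $\delta=d$ and $\mu$ equal to $d^{-2}$ times area. This gives a random periodic $d$-forest $O$ with
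$$\Pr(O\cap gE=\emptyset)\le e^{-cr/d^2}\quad\text{for every pose }g.$$
Since $E\subset F$, averaging over one period of poses proves (a).

For (b), choose $Cr^{-3}$ poses $g'$ so that, modulo $\mathbb Z^2$, every pose $g$ agrees with one of them to within $r/4$ on $E$. Then $g'E\subset gF$. If $d^2\le cr/\log(1/r)$ with $c$ small, a union bound gives a forest that meets every $g'E$. For this forest $S_F(O)=\emptyset$.

For the converse we use the constant-turn maneuver, as in [5]. Let $F$ be the open annulus with center $(0,1)$, middle radius $\sqrt{1+\ell^2}$ and half-width $2r$. The input $\kappa=1$ rotates every obstacle about $(0,1)$, so it preserves $S_F(O)$ for every $O$. The area of $F$ is at most $Cr$, so the coverage is at least $1-Cr/d^2$. ∎

## VII. Extending the Law to Braking and to Higher Dimensions

Consider a point mass in $\mathbb R^n$ with $|\ddot x|\le A$. Let $v_*$ be the supremum of the speeds $v$ for which every $d$-forest admits a trajectory on $[0,\infty)$ that has $|\dot x(0)|\ge v$ and stays farther than $r$ from all obstacles. The trajectory may start anywhere, and it may brake to a stop.

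**Theorem 3.** *For each $n\ge2$ there are $c_n,C_n>0$ such that, whenever $d\ge C_nr$,*
$$c_n\le\frac{v_*}{\sqrt{Ad}\,(d/r)^{n-1}}\le\begin{cases}C_n,&n=2,\\ C_n\log(d/r),&n\ge3.\end{cases}$$
*The lower bound is attained at constant forward speed, within distance $d/8$ of any prescribed line.*

*Proof.* Write $V=v/\sqrt{Ad}$.

*Upper bound.* Put $\rho=v^2/A$. If $|\dot x(0)|=v_0\ge v$, then $s\mapsto x(\rho s/v_0)/\rho$ satisfies the hypotheses of Proposition 2. The rescaled spacing is $V^{-2}$. So for large $V$, some $d$-forest limits the clearance of all such trajectories to $Cd/V$ if $n=2$, and to $Cd(V^{-1}\log V)^{1/(n-1)}$ if $n\ge3$. This is at most $r$ when $V$ is a large multiple of $d/r$, or of $(d/r)^{n-1}\log(d/r)$, respectively.

*Lower bound.* Let $V=c_n(d/r)^{n-1}$. We choose $c_n$ small first and $C_n$ large afterwards, so that $V\ge1$. Use units in which $v=1$ and $A=\sqrt n$. Then $d=1/(\sqrt n\,V^2)\le1$.

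Take the prescribed line as the first axis, and consider trajectories $(s,y(s))$ with $y''\in[-1,1]^{n-1}$. Put
$$L^2=\frac d{16\sqrt n},\qquad M=\Big\lfloor\frac{L^2}{5r}\Big\rfloor\ge16,$$
and define $K$ as in Section IV. On each step of length $L$ we hold $y''$ at a value in $K^{n-1}$. Call a step *blocked* if it comes within $r$ of an obstacle, and let $b$ count the blocked steps leaving a state.

Fix a state with $\|y'\|_\infty\le L/2$. During the next two steps, $\|y'\|_\infty\le5L/2\le1$.

Consider two second steps with the same second input and different first inputs. At equal values of $s$, they differ by at least $L^2/M\ge5r$ in the maximum norm. If one obstacle blocked both, they would differ by at most $4r$ at some $s$. So each obstacle blocks at most one second step per second input.

The obstacles that block second steps have lateral coordinates in a cube of half-side $4L^2$, whose diameter is at most $d/2$. Their first coordinates lie in an interval of length $L+2r$. Their number is thus at most
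$$1+2L/d\le N:=2n^{1/4}V.$$

As in Lemma 3, the values of $b$ at the successor states sum to at most $M^{n-1}N$. Put $B=\sqrt{M^{n-1}N}$. At most $B$ successors have $b>B$. If the current state has $b\le B$, then all but at most $2B$ inputs give an unblocked step to a state with $b\le B$.

Now $N/M^{n-1}\le Cc_n$, so $2B<(M/16)^{n-1}$ for small $c_n$. Every point of $[-1,1]^{n-1}$ has at least $(M/16)^{n-1}$ points of $K^{n-1}$ within $1/4$ in the maximum norm. Hence there is always a good input within $1/4$ of the command (1), applied in each coordinate.

Start from $y=y'=0$. On the first step require only that the successor have $b\le B$, and discard that step. Lemma 2 maintains $\|y'\|_\infty\le L/2$ at the start of every step, so the construction continues forever. It also gives $|y|\le2L^2\sqrt n=d/8$. ∎

## Appendix A. Discussion

**Question 1: Would a better single-obstacle barrier repair MOSA?** Not in general. Suppose $r/\rho$ is small and
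$$Cr^{2/3}\rho^{1/3}\le d\le c\sqrt{r\rho/\log(\rho/r)}.$$
By Theorem 2, every per-obstacle barrier either loses invariance on some $d$-forest with at most two obstacles, or certifies nothing in some $d$-forest. By Theorem 1, the counting barrier certifies 99% of poses in every $d$-forest.

**Question 2: What lies outside Theorem 2?** It concerns steering filters that keep an intersection of identical per-obstacle safe sets invariant in continuous time. It makes no claim about jointly designed barriers, soft-minimum compositions, or sets required to be invariant only at sampling instants.

**Question 3: What are the other limitations?** The range in Question 1 is nonempty only for very large $\rho/r$. In particular, the theorems give no numerical guarantee for the experiments of [1], where $\rho$ and $r$ are comparable. We assume static obstacles, exact sensing and instantaneous steering. The sharp constant in Theorem 1 remains open, as does the need for the logarithms in Theorems 2(b) and 3.

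## Appendix B. Proofs for Section II

*Proof of Lemma 1.* Take a Poisson process with intensity $\mu$, and delete every point that has another at distance less than $\delta$. The survivors form $Y$.

Divide the torus into congruent cubes with side in $[\delta,2\delta]$, the number along each axis being a multiple of three. Color them periodically with $3^n$ colors. Cubes $Q$ of one color have disjoint open $\delta$-neighborhoods $Q^+$, and some color carries at least $3^{-n}\mu(E)$ of the mass of $E$.

For a cube of that color, consider the event that $Q^+$ contains exactly one Poisson point and that this point lies in $E\cap Q$. Its probability is
$$\mu(E\cap Q)\,e^{-\mu(Q^+)}\ge c\,\mu(E\cap Q).$$
These events are independent, and each implies $Y\cap E\ne\emptyset$. Multiplying the probabilities of their complements proves the lemma. ∎

*Proof of Lemma 2.* Put $X_j=(y(jL)/L^2,\ y'(jL)/L)$. Integration over one step gives
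$$X_{j+1}=\Phi X_j+\zeta_j,\qquad\Phi=\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix}.$$
The components of $\zeta_j$ are bounded in absolute value by $1/8$ and $1/4$, and so are those of $\Phi\zeta_j$.

Since $\Phi^2=0$ and $X_0=0$, we have $X_j=\zeta_{j-1}+\Phi\zeta_{j-2}$, omitting terms with negative index. The components of $X_j$ are therefore bounded by $1/4$ and $1/2$, which gives $|u_j|\le1$. Within a step $|y''|\le5/4$, so $|y'|\le7L/4$ and $|y|\le11L^2/8$. ∎
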